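# Trace Bounds Determine the Accuracy of Linear and Second-Order Cone Programs for Every Spectral Gauge

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a convex, positively homogeneous function of a real symmetric $n\times n$ matrix that depends only on the centered eigenvalues. For $n^C\le N\le e^{n/2}$ we determine, up to absolute constants, the least factor within which $f$ can be bounded by a linear program with $N$ inequalities and any number of auxiliary variables. It is the factor achieved by the best two-trace bound on matrices whose largest and smallest eigenvalues both have multiplicity at least $\lfloor\log N\rfloor$. Arbitrary convex constraints of bounded order do no better. For example, the factor for the Schatten $p$-norm is of order $(n/\log N)^{|1/2-1/p|}$.

## 1 Introduction

An eigenvalue bound is often the optimal value of a small convex program. Let $A$ be real symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and put

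$$m=\frac{\operatorname{trace}A}{n},\qquad s^2=\frac{\operatorname{trace}A^2}{n}-m^2 .$$

By the Rayleigh principle, $\lambda_1$ is the maximum of $\operatorname{trace}AX$ over the rank one projections $X$. If we keep only the constraints $\operatorname{trace}X=1$ and $\operatorname{trace}X^2\le1$, we get

$$\lambda_1\le m+s\sqrt{n-1}. \tag{1}$$

This is one of the *trace bounds* of Wolkowicz and Styan [19]. Wolkowicz [18] obtains a family of such bounds from the Karush-Kuhn-Tucker conditions, and suggests trying other objectives and other constraints.

How much can be gained in this way? We allow any $N$ simple convex constraints, in the entries of $A$ and in auxiliary variables, and any convex, positively homogeneous function of the centered eigenvalues. Up to constant factors, the answer is always the same. Once the two extreme eigenvalues have multiplicity $\log N$, the program guarantees no more than a trace bound. Conversely, whatever a trace bound guarantees on those matrices, a linear program of size polynomial in $n$ and $N$ guarantees on all matrices. The precise statement is Theorem 1.

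The closest earlier work concerns the single function $\lambda_1-m$, that is, approximation of the semidefinite cone. For a constant factor, $e^{Cn}$ linear inequalities suffice [1], and Fawzi [5] proved that $e^{c\sqrt n}$ are needed. For factor $\rho$ and matrix inequalities of order $k$, Song and Parrilo [15] obtained the lower bound $\exp(c\min\{\sqrt{n/\rho},\,n/(\rho k)\})$. Both papers ask whether their bounds are tight. An earlier exponential bound, for a particular spectrahedron, is in [3]. In the other direction, Ben-Tal and Nemirovski [2] showed that Euclidean norms, and so $s$, are well approximated by small linear programs.

Theorem 1 covers both extremes and everything between them, including sums of eigenvalues and Schatten norms. It shows, for instance, that $p=2$ is the only exponent for which $(\sum|\lambda_i-m|^p)^{1/p}$ can be bounded within a constant factor by linear programs of size $e^{o(n)}$.

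Our lower bound starts from the factorization method of Yannakakis [20], extended to cones in [6]. Testing the factors with a nearly positive functional is an idea from [4, 10]. Recent exponential bounds for constraint satisfaction problems [9] apply to semidefinite programs as well, whereas sums of extreme eigenvalues have small semidefinite representations. Our main new tool is Theorem 2, which maps a sum of $J$ independent Gaussian quadratic forms to a Gaussian vector and preserves positivity up to an error of order $e^{-J}$.

### 1.1 Outline

Section 2 states the main theorem and works out examples. Section 3 constructs the nearly positive map. Section 4 combines it with Lagrange multipliers to pass from programs to trace bounds. Section 5 builds the linear programs that prove the converse.

## 2 Programs and Trace Bounds

### 2.1 Definitions

The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the spectral norm.

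Replacing $A$ by $A-mI$, we work in the space $\mathbb S_0$ of real symmetric matrices of order $n\ge2$ with trace zero. Thus $|A|=s\sqrt n$. A *spectral gauge* is a convex, positively homogeneous function on $\mathbb S_0$ that is positive away from $0$ and depends only on the eigenvalues.

A *program of size $N$ and order $k$* has any finite number of real variables $z$, any number of linear equations, and $N$ constraints

$$\ell_i(z)\in\mathcal C_i,\qquad i=1,\dots,N .$$

Here $\ell_i$ is affine, and $\mathcal C_i$ is either a convex subset of $\mathbb R^k$ or the cone of positive semidefinite matrices of order $k$. With $z=(A,t,u)$, the program *generates* the function

$$b(A)=\inf\{t:\ (A,t,u)\text{ is feasible for some }u\}.$$

Linear programs have order $1$. A second-order cone constraint in $d$ variables splits into at most $d$ constraints of order $3$. So (1) is generated with size $O(n^2)$ and order $3$.

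For an integer $1\le L\le n/2$, let

$$\mathscr F_L=\{A\in\mathbb S_0:\ \lambda_1=\dots=\lambda_L,\ \ \lambda_{n-L+1}=\dots=\lambda_n\}.$$

A *spectrum* is a nonincreasing vector with sum zero, identified with a diagonal matrix. Given a spectrum $\lambda$, form $\hat\lambda\in\mathscr F_L$ by replacing the first $L$ entries by their mean and the last $L$ entries by their mean. (The norm $|\hat\lambda|$ is a form of the interpolation norm used for Rademacher sums in [11].) Then $\hat\lambda$ is majorized by $\lambda$, and

$$\max_i|\hat\lambda_i|\le|\hat\lambda|/\sqrt L. \tag{2}$$

We use two standard facts. First, the symmetric matrices with spectrum majorized by $\lambda$ form the convex hull of those with spectrum $\lambda$. Second, a spectral gauge $f$ is the support function of an orthogonally invariant compact convex set. If $\mathcal W$ is the set of spectra occurring in that set, then

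$$f(A)=\max_{w\in\mathcal W}w^T\lambda(A), \tag{3}$$

and $w\in\mathcal W$ implies $\hat w\in\mathcal W$.

### 2.2 The Main Theorem

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following properties. Let $f\le g$ be spectral gauges, and let $1\le L\le n/2$ be an integer.*

1. *If a program of size $N$ and order $k$ generates $b$ with $f\le b\le g$ on $\mathbb S_0$, then for some $\alpha>0$,*
$$f\le\alpha s\le C_0\Big(1+\frac{k\log(2kN)}{L}\Big)g\quad\text{on }\mathscr F_L .$$
2. *If $f\le\alpha s\le g$ on $\mathscr F_L$ for some $\alpha$, then a linear program of size at most $n^{C_0}e^{C_0L}$ generates $b$ with $f\le b\le C_0g$ on $\mathbb S_0$.*

Say that $b$ has *factor* $\rho$ if $f\le b\le\rho f$. On $\mathscr F_L$, the best trace bound $\alpha s$ has factor

$$\kappa_L(f)=\frac{\max\{f(A):A\in\mathscr F_L,\ s=1\}}{\min\{f(A):A\in\mathscr F_L,\ s=1\}}.$$

**Corollary 1.** *Let $f$ be a spectral gauge, $n^{4C_0}\le N\le e^{n/2}$, and $L=\lfloor\log N\rfloor$. Some linear program of size $N$ generates a bound with factor at most $C\kappa_L(f)$. Every bound generated with size $N$ and order $k$ has factor at least $c\,\kappa_L(f)/(k\log2k)$.*

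*Proof.* The second claim is part 1 with $g=\rho f$. For the first, let $L'=\lfloor\log N/(2C_0)\rfloor\ge1$. Part 2 at $L'$ gives size at most $N$ and factor $C_0\kappa_{L'}$. Applying part 2 at $L$, and then part 1 at $L'$ to the resulting program, gives $\kappa_{L'}\le C\kappa_L$. ∎

*Example 1.* Let $f=w^T\lambda$ for a nonzero spectrum $w$, and put $W_j=w_1+\dots+w_j$. On $\mathscr F_L$ we have $f=\hat w^T\lambda$, so the maximum of $f/|\lambda|$ is $|\hat w|$. The minimum occurs on an extreme ray of the cone of spectra in $\mathscr F_L$, that is, at a spectrum with one jump. Therefore

$$\kappa_L(f)=|\hat w|\max_{L\le j\le n-L}\frac{\sqrt{j(n-j)/n}}{W_j}.$$

For $1\le r\le n/2$ this gives the following values.

| $f$ | order of $\kappa_L(f)$ |
|---|---|
| $\lambda_1-m$ | $n/L$ |
| $\lambda_1-\lambda_n$ | $\sqrt{n/L}$ |
| $\sum_{i\le r}(\lambda_i-m)$ | $n/\sqrt{L\max(r,L)}$ |
| $\sum_{i\le r}(\lambda_i-\lambda_{n+1-i})$ | $\sqrt{n/\max(r,L)}+\sqrt{r/L}$ |

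*Example 2.* Let $f=(\sum|\lambda_i|^p)^{1/p}$, $1\le p\le\infty$. By (2) and Hölder's inequality, $f/|\lambda|$ lies between $L^{1/p-1/2}$ and $n^{1/p-1/2}$ on $\mathscr F_L$. Spectra with entries $0,\pm1$ attain both values up to constants. Hence

$$\kappa_L(f)\asymp(n/L)^{|1/2-1/p|}.$$

For fixed $p\ne2$ and fixed order, a constant factor thus requires size exponential in $n$.

## 3 A Nearly Positive Map

Let $\gamma$ denote standard Gaussian measure, with expectation $E$, inner product $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|_p$. Let $F_j$ be the Hermite component of $F$ of degree $j$, and let

$$P_tF(x)=E\,F\big(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi\big)=\sum_je^{-jt}F_j(x).$$

Expectations of derivatives are defined for all $F\in L^2$ through integration by parts. We use the following facts [8, 17].

- $|E\nabla^jF|=\sqrt{j!}\,\|F_j\|_2$.
- $\|F_j\|_2\le(p-1)^{-j/2}\|F\|_p$ for $1<p\le2$ (hypercontractivity).
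- $\|F\|_2\le e^{\kappa^2}EF$ if $\log F$ is $\kappa$-Lipschitz.

We also use Grothendieck's inequality [12]. Suppose that a bilinear form $\beta$ with integrable kernel satisfies $|\beta(p,q)|\le1$ for all scalar functions with $|p|,|q|\le1$. Then $|\sum_i\beta(p_i,q_i)|\le2$ whenever $\sum p_i^2\le1$ and $\sum q_i^2\le1$ pointwise.

**Theorem 2.** *Let $x=(x_1,\dots,x_J)$ be a standard Gaussian vector split into $J$ blocks, and let $y$ be standard Gaussian in a Euclidean space $H$. For each $a$, let $\mathcal A_aF\in H$ be the image of the Hessian $\nabla_a^2F$ in the block $x_a$ under a fixed linear contraction. There are a number $\theta\ge c/\sqrt J$, depending only on $J$, and a linear contraction $T:L^2(x)\to L^2(y)$ such that*

$$Tq=\theta\Big\langle\sum_a\mathcal A_aq,\,y\Big\rangle\quad\text{for every quadratic form }q\text{ with }Eq=0, \tag{4}$$

$$\|(TF)_-\|_2\le18e^{-J}\|F\|_2\quad\text{for every }F\ge0. \tag{5}$$

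The proof rests on a dichotomy. A set that is unstable under noise becomes smaller, in a suitable norm, when smoothed. From a stable set we can split off a smooth part of comparable mass, which is controlled by a differential inequality.

### 3.1 Stable and Unstable Sets

Let $0<\delta\le1/8$ be an absolute constant, fixed in Lemma 4. For $F\ge0$ put

$$[F]=\int_0^\infty\gamma(F>v)^{1-\delta}\,dv .$$

Chebyshev's inequality gives $[F]\le3\|F\|_2$. Jensen's inequality gives

$$[F]\le(\sup F)^\delta(EF)^{1-\delta}. \tag{6}$$

**Lemma 1.** *If $0\le F\le1$ and $EF^2\le EF/4$, then $[F]\le e^{-\delta/2}(EF)^{1-\delta}$.*

*Proof.* By Hölder's inequality with the weight $1+4\delta v$,

$$[F]\le(EF+2\delta EF^2)^{1-\delta}\Big(\int_0^\infty(1+4\delta v)^{-(1-\delta)/\delta}dv\Big)^\delta .$$

The first factor is at most $e^{\delta/2}(EF)^{1-\delta}$. The integral equals $1/(4-8\delta)\le1/e$. ∎

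**Lemma 2.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $P=P_t$, $0<t\le1$, act on one block $x_a$. If a Borel set $U$ satisfies $\langle1_U,P1_U\rangle\ge\gamma(U)/8$, then there is a Borel function $0\le W\le1$ with*

$$2W-PW\le P1_U,\qquad EW\ge c_1\gamma(U),\qquad|\nabla_a^jPW|\le C_1t^{-j/2}PW\quad(j=1,2).$$

*Proof.* We first peel $U$, as one does to find the core of a graph. Put

$$U_0=U,\qquad U_{i+1}=U_i\cap\{P1_{U_i}\ge1/32\},\qquad U_*=\bigcap_iU_i .$$

Let $Q(V)=\langle1_V,P1_V\rangle-\gamma(V)/16$. With $D=U_i\setminus U_{i+1}$,

$$Q(U_i)-Q(U_{i+1})\le2\langle1_D,P1_{U_i}\rangle-\gamma(D)/16\le0 .$$

Hence $\gamma(U_*)\ge Q(U_*)\ge Q(U)\ge\gamma(U)/16$. Also $P1_{U_*}\ge1/32$ on $U_*$, so $U_*$ is contained in $O=\{P1_{U_*}>1/64\}$.

Fix the other blocks, and let $d(x)$ be the distance from $x_a$ to the corresponding section of $O$. The sections are open, so $d$ is an infimum over rational points and is Borel. Put

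$$h=\sqrt{1-e^{-2t}},\qquad\beta=e^{-1}64^{-2},\qquad\kappa=\log(2/\beta),\qquad W=\tfrac\beta2e^{-\kappa d/h}.$$

Then $EW\ge\beta\gamma(U)/32$.

For $o$ in the section of $O$, the set $\Omega=\{\xi:e^{-t}o+h\xi\in U_*\}$ has measure at least $1/64$. The Cauchy-Schwarz inequality gives $\gamma(\Omega+v)\ge e^{-|v|^2}\gamma(\Omega)^2\ge\beta$ for $|v|\le1$. There are three cases.

- If $d(x)<h$, choose $o$ with $|x_a-o|<h$. Then $P1_U(x)\ge\beta\ge2W(x)$.
- If $h\le d(x)<\infty$, let $v$ be the unit vector along $x_a-o$. For $\xi\in\Omega-e^{-t}v$, the point $e^{-t}x_a+h\xi$ is within $|x_a-o|-h$ of the section. Letting $|x_a-o|\to d(x)$ gives $PW(x)\ge\beta e^\kappa W(x)=2W(x)$.
- If $d(x)=\infty$, then $W(x)=0$.

In each case $2W-PW\le P1_U$.

Finally, $\phi(\xi)=W(e^{-t}x_a+h\xi)$ either vanishes or has a $\kappa$-Lipschitz logarithm. Therefore

$$|\nabla^j_aPW|\le h^{-j}\sqrt{j!}\,\|\phi\|_2\le h^{-j}\sqrt{j!}\,e^{\kappa^2}PW,$$

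and $h^2\ge t/2$. ∎

### 3.2 A Family of Bilinear Forms

Let $M\ge J$ be even, and let $\eta>0$ be a small absolute constant, chosen after $\delta$. For $u\in[0,3]^J$ and integers $M/2\le\ell\le M+1$, define

$$D_u=\frac\eta{\sqrt M}\sum_au_a\langle\mathcal A_a,\nabla_y\rangle,\qquad z_j(F,G)=\frac1{j!}E\,D_u^j\big(F(x)G(y)\big),$$

$$\mu_\ell(j)=\prod_{i=\ell}^M\frac i{i+j},\qquad Z_{\ell,u}(F,G)=\sum_{j=0}^M\mu_\ell(j)\,z_j(F,G).$$

Each of these forms has a polynomial kernel.

Expand $D_u^j/j!$ over multi-indices $\alpha\in\mathbb N^J$ with sum $j$. If $F_{2\alpha}$ is the Hermite component of degree $2\alpha_a$ in each block $x_a$, then

$$|E\mathcal A^\alpha F|\le\sqrt{(2\alpha)!}\,\|F_{2\alpha}\|_2\le2^j\alpha!\,\|F_{2\alpha}\|_2 .$$

There are at most $(J+j)^j/j!$ multi-indices. So for $j\le M$,

$$|z_j(F,G)|\le\Big(\frac{6\eta}{\sqrt M}\Big)^j\sqrt{j!}\,\|G_j\|_2\sum_\alpha\|F_{2\alpha}\|_2\le(9\eta)^j\|F_{2j}\|_2\|G_j\|_2. \tag{7}$$

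We require $18\eta\le\delta^{3/2}$. Apply hypercontractivity with $p=1/(1-\delta)$ to indicators, and integrate over level sets. This gives

$$|z_j(F,G)|\le2^{-j}[F][G]\qquad(F,G\ge0,\ j\le M). \tag{8}$$

Let $\sigma_\ell(u)$ be the least $\sigma\ge0$ such that

$$Z_{\ell,u}(F,G)\ge-\sigma[F][G]\quad\text{for all nonnegative }F,G\in L^2 .$$

It is enough to test indicators, and (8) shows that $\sigma_\ell(u)\le2$.

Fix a block $a$. Write $u[v]$ for $u$ with $u_a$ replaced by $v$, and let $P=P_t$ act on $x_a$. On functions of $y$ define

$$R_\ell=\int_0^\infty\ell e^{-\ell t}P_t\,dt,\qquad\tilde R_\ell=\int_0^\infty\ell e^{-(M+1)t}P_t\,dt .$$

They multiply $G_j$ by $\ell/(\ell+j)$ and $\ell/(M+1+j)$, respectively. For $\ell\le M$ we have

$$Z_{\ell,u[v]}(PF,G)=Z_{\ell,u[e^{-2t}v]}(F,G),\qquad Z_{\ell,u}(F,G)=Z_{\ell+1,u}(F,R_\ell G). \tag{9}$$

Also $\mu_\ell(j+1)=\mu_{\ell+1}(j)\,\ell/(M+1+j)$. Hence, when the derivatives below exist and are bounded,

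$$\frac{\partial}{\partial u_a}Z_{\ell,u}(F,G)=\frac\eta{\sqrt M}\sum_iZ^\circ_{\ell+1,u}\big((\mathcal A_aF)_i,\tilde R_\ell\,\partial_iG\big). \tag{10}$$

Here $i$ runs over the coordinates of $H$, and $Z^\circ$ is $Z$ without the term $j=M$.

**Lemma 3.** *Let $M/2\le\ell\le M$, $0<t\le1$ and $0\le v_1\le3$. Suppose that $F,G$ take values in $[0,1]$, that $F$ is smooth in $x_a$ and $G$ is smooth, and that*

$$|\nabla_a^2F|\le C_1F/t,\qquad|\nabla G|\le C_1\sqrt{8M}\,G .$$

*If $36C_1^2\eta\le\log2$, then with $\pi=(EF\cdot EG)^{1-\delta}$ and $C_2=108C_1^2$,*

$$Z_{\ell,u[v_1]}(2F-PF,G)\ge-\pi\Big(\sigma_\ell(u[0])+\frac{C_2\eta}t\int_0^{v_1}\big(\sigma_{\ell+1}(u[v])+2^{-M}\big)dv\Big).$$

*Proof.* Put $\zeta(v)=Z_{\ell,u[v]}(F,G)$ and $\varepsilon(v)=\sigma_{\ell+1}(u[v])+2^{-M}$. Consider the bilinear form

$$\beta(p,q)=Z^\circ_{\ell+1,u[v]}\big(pF,\tilde R_\ell(qG)\big).$$

If $|p|,|q|\le1$, then (6) and (8) give

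$$2\beta(1,1)+2\beta(p,q)=\beta(1+p,1+q)+\beta(1-p,1-q)\ge-8\varepsilon\pi .$$

The operator $R_\ell-\tilde R_\ell$ preserves positivity, so (8) and (9) give $\beta(1,1)\le\zeta+2\varepsilon\pi$. Using both $p$ and $-p$, we get $|\beta(p,q)|\le\zeta+6\varepsilon\pi$.

Now apply Grothendieck's inequality to $\mathcal A_aF/F$ and $\nabla G/G$, with $0/0=0$. By (10),

$$|\zeta'|\le\omega(\zeta+6\varepsilon\pi),\qquad\omega=6C_1^2\eta/t .$$

Let $I=6\omega\pi\int_0^{v_1}\varepsilon$. Wherever $\zeta<0$ we have $\zeta'\ge-6\omega\varepsilon\pi$. Hence

$$\zeta(v_1)\ge-\sigma_\ell(u[0])\pi-I .$$

Next, let $v_0=e^{-2t}v_1$. Integrating $(e^{\omega v}\zeta)'$ gives $\zeta(v_0)\le\chi(\zeta(v_1)+I)$, where $\chi=e^{\omega(v_1-v_0)}\in[1,2]$. Therefore

$$2\zeta(v_1)-\zeta(v_0)\ge(2-\chi)\zeta(v_1)-2I\ge-\sigma_\ell(u[0])\pi-3I .$$

By (9), this is the claim. ∎

### 3.3 The Recursion

**Lemma 4.** *For a suitable absolute $\delta$, and $\eta$ as above, the following holds. If $M/2\le\ell\le M-1$, $u\in[0,2]^J$, $0<t\le1/12$ and $v_1=e^{4t}u_a$, then*

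$$\sigma_\ell(u)\le e^{-\delta/2}\sigma_{\ell+1}(u[v_1])+\sigma_{\ell+1}(u[0])+\frac{C_2\eta}t\int_0^{v_1}\big(\sigma_{\ell+2}(u[v])+2^{-M}\big)dv. \tag{11}$$

*Proof.* Note that $v_1\le3$. For Borel sets $U,V$, (9) gives

$$Z_{\ell,u}(1_U,1_V)=Z_{\ell+1,u[v_1]}(P^21_U,R_\ell1_V).$$

Put $\tau=1/(8M)$. If $\langle1_U,P1_U\rangle<\gamma(U)/8$, then $E(P^21_U)^2\le\gamma(U)/8$. If $\langle1_V,P_\tau1_V\rangle<\gamma(V)/8$, then

$$E(R_\ell1_V)^2\le\langle1_V,R_\ell1_V\rangle\le(\ell\tau+1/8)\gamma(V)\le\gamma(V)/4 .$$

In either case Lemma 1 and (6) show that the first term of (11) suffices.

Otherwise Lemma 2 supplies $W$ for $(U,P)$ and $W'$ for $(V,P_\tau)$. Iterating $W'\le\frac12(P_\tau1_V+P_\tau W')$ gives

$$W'\le\sum_{i\ge1}2^{-i}P_\tau^i1_V .$$

Let $B=\int_0^\tau\ell e^{-\ell v}P_v\,dv$. Then $R_\ell=B\sum_{i\ge0}e^{-i\ell\tau}P_\tau^i$, and $e^{-\ell\tau}\ge\frac12$. So the functions $F=PW$ and $G=\frac12BP_\tau W'$ satisfy

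$$2F-PF\le P^21_U,\qquad0\le G\le R_\ell1_V .$$

They also satisfy the hypotheses of Lemma 3, because $|\nabla P_v\phi|\le P_v|\nabla\phi|$. Since $\ell\tau\ge1/16$,

$$c_2\gamma(U)\gamma(V)\le EF\cdot EG\le\gamma(U)\gamma(V),\qquad c_2=c_1^2/34 .$$

Now split

$$P^21_U\otimes R_\ell1_V=P^21_U\otimes(R_\ell1_V-G)+(P^21_U-2F+PF)\otimes G+(2F-PF)\otimes G .$$

In the first two products, the left factors take values in $[0,2]$ and the right factors in $[0,1]$. The integrals of these two products add up to at most $(1-c_2)\gamma(U)\gamma(V)$. By (6) and concavity, they contribute at least

$$-4^\delta(1-c_2)^{1-\delta}\sigma_{\ell+1}(u[v_1])\,(\gamma(U)\gamma(V))^{1-\delta}.$$

Fix $\delta$ so that $4^\delta(1-c_2)^{1-\delta}\le e^{-\delta/2}$. Lemma 3, at $\ell+1$, bounds the third product. ∎

*Proof of Theorem 2.* Put

$$r(v)=\max(1-v,1/M),\qquad\psi(v)=\exp\int_0^v\frac{2}{r}.$$

Then $\psi(\frac12)=4$ and $\psi(2)\ge e^{2M}$. Since $(r\psi)'\ge\psi$, we also have $\int_0^v\psi\le r(v)\psi(v)$. We claim that for a large absolute $K$ and small enough $\eta$,

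$$\sigma_\ell(u)\le\Sigma_\ell(u):=2e^{-\delta(M-\ell)/8}\prod_{a:\,u_a>0}K\psi(u_a). \tag{12}$$

If $\ell\ge M$, or if some $u_a\ge2$, this follows from $\sigma_\ell\le2$. If $u=0$, then $\sigma_\ell(u)=0$.

In the remaining cases use downward induction on $\ell$. Choose $a$ with $u_a>0$, and apply (11) with $t=\delta r(u_a)/400$. Then $v_1-u_a\le10t$. Hence $r\ge r(u_a)/2$ on $[u_a,v_1]$, and $\psi(v_1)\le e^{\delta/8}\psi(u_a)$. Also $2^{-M}\le\Sigma_{\ell+2}$ and $r(v_1)\le r(u_a)$. Therefore

$$\frac{\sigma_\ell(u)}{\Sigma_\ell(u)}\le e^{-\delta/4}+\frac{e^{\delta/8}}K+\frac{800C_2\eta}{\delta}e^{3\delta/8}.$$

This is at most $1$ for suitable $K$ and $\eta$, which proves (12).

Take $M$ to be a large fixed even multiple of $J$, $\ell=M/2$, and $u=(\frac12,\dots,\frac12)$. Then

$$\sigma_\ell(u)\le2e^{-\delta M/16}(4K)^J\le2e^{-J}.$$

Define $T$ by $\langle TF,G\rangle=Z_{\ell,u}(F,G)$. It is a contraction by (7). Taking $G=(TF)_-$ and using $[\,\cdot\,]\le3\|\cdot\|_2$ gives (5). For a centered quadratic form only $j=1$ contributes. This gives (4) with $\theta=\eta\sqrt M/(4(M+1))$. ∎

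## 4 From Programs to Traces

### 4.1 Lagrange Multipliers

The following is the factorization argument of [20, 6] in the form we need.

**Lemma 5.** *Consider a program of size $N$ and order $k$, finitely many feasible points $z_p$, and finitely many affine functions $\varphi_q$ that are nonnegative on the feasible set. The matrix $(\varphi_q(z_p))$ is a sum of at most $k^2N+1$ nonnegative matrices. Each has rank at most $k+1$, or is the entrywise square of a matrix of rank at most $k$.*

*Proof.* Restrict $z$ to the affine hull of the $z_p$, and let $\bar z$ be their mean. Replace each set $\mathcal C_i\subseteq\mathbb R^k$ by the convex hull of the $\ell_i(z_p)$. Replace each semidefinite cone by its face of matrices with range inside that of $\ell_i(\bar z)$. The $z_p$ remain feasible, and each $\ell_i(\bar z)$ is now a relative interior point.

The convex multiplier rule [13] therefore applies. On the affine hull it gives

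$$\varphi_q(z)=\pi_q+\sum_i\psi_{iq}(\ell_i(z)),$$

where $\pi_q\ge0$, and $\psi_{iq}$ is affine and nonnegative on the new $\mathcal C_i$. A set in $\mathbb R^k$ thus contributes rank at most $k+1$. For a semidefinite constraint, $\psi_{iq}$ is the inner product with a positive semidefinite matrix. The inner product of two such matrices of order $k$ is a sum of $k^2$ squared inner products of vectors in $\mathbb R^k$. ∎

### 4.2 Proof of Part 1 of Theorem 1

Let $J=\lceil C_3k\log(2kN)\rceil$, with $C_3$ a large absolute constant. It is enough to show that

$$|w|\,|\lambda|\le C(1+J/L) \tag{13}$$

for nonzero spectra $w,\lambda\in\mathscr F_L$ with $w\in\mathcal W$ and $g(\lambda)\le1$. Indeed, (3) gives $f\le\alpha s$ on $\mathscr F_L$ with $\alpha=\sqrt n\max_{\mathcal W}|\hat w|$, and (13) then bounds $\alpha s$.

*Step 1. Two random matrices.* Let $\Gamma$ be an $n\times n$ standard Gaussian matrix with columns $v_i$. Let $\Pi$ be the orthogonal projection onto $\mathbb S_0$, and put

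$$A=\Pi\sum_i\lambda_iv_iv_i^T,\qquad\omega=2\|\Gamma\|^2 .$$

We claim that the spectrum of $A/\omega$ is majorized by $\lambda$. By Ostrowski's theorem [7], the ordered eigenvalues of $\sum\lambda_iv_iv_i^T$ are $t_i\lambda_i$ with $0\le t_i\le\omega/2$. Let $\Lambda_j=\lambda_1+\dots+\lambda_j$. If $\lambda_j\ge0$, then $\sum(\lambda_i)_-=\sum(\lambda_i)_+\le(n/j)\Lambda_j$, and so

$$\sum_{i\le j}t_i\lambda_i-\frac jn\sum_{i\le n}t_i\lambda_i\le\omega\Lambda_j .$$

If $\lambda_j<0$ and $j<n$, apply the same argument to $-A$ and $n-j$. This proves the claim, so $g(A/\omega)\le1$.

Define $X$ and $\omega'$ in the same way from $w$ and an independent $\Gamma'$. Then $\langle X/\omega',\cdot\rangle\le f$. Consider

$$S(\Gamma,\Gamma')=2\omega\omega'-\langle A,X\rangle .$$

Since $\|\omega\|_2\le Cn$ [17], $|A|\le\omega|\lambda|$ and $|X|\le\omega'|w|$, we have

$$\|S\|_2\le Cn^2(1+|w||\lambda|). \tag{14}$$

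*Step 2. A test functional.* Put $h^2=1/J+1/L$. Assign the indices, one at a time, to the currently lightest of $J$ groups $I_a$, giving $i$ the weight $\lambda_i^2$. By (2), every group has weight at most $h^2|\lambda|^2$.

Let the block $x_a$ consist of the columns $v_i$, $i\in I_a$, or of one idle coordinate if $I_a$ is empty. By the Cauchy-Schwarz inequality, Theorem 2 applies to

$$\mathcal A_aF=\frac1{h|\lambda|}\,\Pi\sum_{i\in I_a}\lambda_i\nabla_{v_i}^2F,\qquad H=\mathbb S_0 .$$

For $Y\in\mathbb S_0$, (4) gives $T\langle A,Y\rangle=2\theta h^{-1}|\lambda|\langle Y,y\rangle$.

Construct $T'$ from $w$ in the same way. On kernels of finite rank, define the linear functional $Z$ by $Z(F\otimes G)=\langle TF,T'G\rangle$. Summing over an orthonormal basis of $\mathbb S_0$ gives

$$Z(S)\le2\|\omega\|_2^2-\frac{4\theta^2}{h^2}|w||\lambda|\dim\mathbb S_0\le Cn^2-\frac{cn^2|w||\lambda|}{1+J/L}. \tag{15}$$

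By (5), and by the singular value decomposition, respectively,

$$Z(F\otimes G)\ge-36e^{-J}\|F\|_2\|G\|_2\quad(F,G\ge0),\qquad|Z(K)|\le\sqrt{\operatorname{rank}K}\,\|K\|_2. \tag{16}$$

*Step 3. A lower bound for $Z(S)$.* Approximate $A/\omega$ and $X/\omega'$ uniformly by simple functions $\bar A$ and $\bar X$ with values in their respective ranges. Let $\bar S=\omega\omega'(2-\langle\bar A,\bar X\rangle)$.

Each value of $\bar A$ extends to a feasible point with $t\le2$, since $b\le g$. For each value of $\bar X$, the affine function $t-\langle\bar X,\cdot\rangle$ is nonnegative on the feasible set, since $f\le b$. Apply Lemma 5, and add the term $2-t$. This writes $\bar S$ as a sum of at most $3k^2N$ kernels $K$ with $0\le K\le\bar S$. Each has the form $K=\phi^e$, where $e\in\{1,2\}$ and $\phi$ has rank at most $k+1$.

Fix such a $K$, and let $\varepsilon=e^{-J/(4k)}$. Normalize the nonzero columns $\phi(\cdot,\Gamma')$ in $L^{2e}$. Among them choose an $\varepsilon$-net of size at most $(3/\varepsilon)^{k+1}\le9^ke^{J/2}$. Replace every column by a nearest net element, rescaled to the original norm, and raise it to the power $e$. Call the resulting kernel $\tilde K$.

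By Hölder's inequality, $\|K-\tilde K\|_2\le2\varepsilon\|K\|_2$. The rank of $K-\tilde K$ is at most $(k+1)^2$. Moreover, $\tilde K$ is a sum of nonnegative products, one for each net element, each of norm at most $\|K\|_2$.

Apply (16), sum over $K$, and let $\bar S\to S$. The ranks stay bounded in this limit, so

$$Z(S)\ge-\Delta\|S\|_2,\qquad\Delta=3k^2N\big(36\cdot9^ke^{-J/2}+4ke^{-J/(4k)}\big). \tag{17}$$

Together, (14), (15) and (17) give

$$\Big(\frac c{1+J/L}-C\Delta\Big)|w||\lambda|\le C(1+\Delta).$$

Taking $C_3$ large makes $(1+J)\Delta$ smaller than any prescribed absolute constant. This proves (13). ∎

## 5 From Traces to Programs

Call a sublinear function *small* if a linear program of size $n^Ce^{CL}$ generates it. Sizes add under sums and infimal convolutions. The dual of a small norm is small, by linear programming duality.

We use Talagrand's embedding theorem [16]: for $d\ge2$ and $0<\varepsilon<1$, every $d$-dimensional subspace of $L^1$ embeds with distortion $1+\varepsilon$ into $\ell_1^D$ with $D\le C\varepsilon^{-2}d\log d$. In particular, the Euclidean norm on matrices is within a factor $2$ of a small norm. For any symmetric $X$, put

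$$\|X\|_{[L]}=\|X\|+|X|/\sqrt L .$$

**Lemma 6.** *There is a small function $\beta$ on the symmetric matrices such that $\beta(X)\ge\max(\lambda_1(X),0)$ and*

$$\beta(X_1-X_2)\le C\big(\|X_1\|_{[L]}+L^{-1}\operatorname{trace}X_2\big)\quad\text{whenever }X_2\succeq0 .$$

*Proof.* We use the tail average formula of [14]. Let $v\in\mathbb R^n$ be standard Gaussian, and put

$$Y_X=v^TXv-\operatorname{trace}X,\qquad p=\Pr(v_1^2\ge L+1)\ge e^{-CL}.$$

The embedding theorem gives a linear map $\Phi$, with at most $n^Ce^{CL}$ coordinates, such that

$$E|Y_X-t|\le\|\Phi(X,t)\|_{\ell_1}\le(1+p)E|Y_X-t| .$$

Define

$$\beta(X)=\frac1L\min_{t\ge0}\Big(t+\frac{\|\Phi(X,t)\|_{\ell_1}-t}{2p}\Big).$$

Since $EY_X=0$, the expression in parentheses is at least $t+E(Y_X-t)_+/p$. It exceeds this quantity by at most $|X|+t$.

Thus $\beta\ge0$. If $\lambda_1(X)\ge0$ has unit eigenvector $e$, then

$$t+E(Y_X-t)_+/p\ge E\big(Y_X\mid\langle v,e\rangle^2\ge L+1\big)\ge L\lambda_1(X).$$

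For the upper bound, let $X=X_1-X_2$, so that $Y_X\le Y_{X_1}+\operatorname{trace}X_2$. Put $q=\max(2,\log(1/p))$. Bernstein's inequality [17] gives

$$\|Y_{X_1}\|_q\le C(\sqrt q\,|X_1|+q\|X_1\|)\le CL\|X_1\|_{[L]} .$$

Take $t=t_1+\operatorname{trace}X_2$ with $t_1=3\|Y_{X_1}\|_q$. Then $E(Y_X-t)_+\le3^{-q}t_1\le pt_1$. Since $|X|\le|X_1|+\operatorname{trace}X_2$, the bound follows. ∎

**Lemma 7.** *There are small functions $\nu$ and $b_j$, $1\le j<L$, such that every $A\in\mathbb S_0$, with spectrum $\lambda$ and partial sums $\Lambda_j$, satisfies*

$$\nu(A)\asymp\sqrt L\,|\hat\lambda|,\qquad\Lambda_j\le b_j(A)\le C\big(\Lambda_j+j|\hat\lambda|/\sqrt L\big).$$

*Proof.* Add to $\beta(X)+\beta(-X)$ a small approximation of $|X|/\sqrt L$. The result is a small norm equivalent to $\|\cdot\|_{[L]}$. Let $\nu$ be its dual. Then

$$\langle X,Y\rangle\le C_4\|X\|_{[L]}\,\nu(Y),\qquad\nu(Y)\le C\sqrt L\,|Y|,$$

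and $\nu(Y)\le C\operatorname{trace}Y$ for $Y\succeq0$. Define

$$b_j(A)=\inf_Y\big(2C_4\,\nu(Y)+j\beta(A-Y)\big).$$

Pairing $A$ with the projection onto its first $j$ eigenvectors gives $\Lambda_j\le b_j(A)$. Pairing it with the matrix having the same eigenvectors and spectrum $\hat\lambda$, and using (2), gives $\sqrt L|\hat\lambda|\le2C_4\nu(A)$.

For the upper bounds, clip the eigenvalues of $A$ to $[\hat\lambda_n,\hat\lambda_1]$. This writes $A=A_0+Y_1-Y_2$, where $Y_1,Y_2\succeq0$ have rank at most $L$. By (2),

$$\|A_0\|_{[L]}\le3|\hat\lambda|/\sqrt L,\qquad\operatorname{trace}Y_i\le L(\hat\lambda_1-\hat\lambda_n)\le2\sqrt L\,|\hat\lambda| .$$

Hence $\nu(A)\le C\sqrt L|\hat\lambda|$.

Let $Y$ be the part of $Y_1$ belonging to its $j$ largest eigenvalues. Then

$$\operatorname{trace}Y\le\Lambda_j+j|\hat\lambda|/\sqrt L,\qquad\|Y_1-Y\|_{[L]}\le2j^{-1}\operatorname{trace}Y .$$

Use this $Y$ in the definition of $b_j$, and apply Lemma 6 with $X_1=A_0+Y_1-Y$ and $X_2=Y_2$. ∎

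*Proof of part 2 of Theorem 1.* Let $R=\max_{\mathcal W}|\hat w|$. For $w\in\mathcal W$ we have $|\hat w|^2\le f(\hat w)\le\alpha|\hat w|/\sqrt n$. So every spectrum $\lambda$ satisfies

$$R|\hat\lambda|\le\alpha|\hat\lambda|/\sqrt n\le g(\hat\lambda)\le g(\lambda). \tag{18}$$

Put $d_j=w_j-w_{j+1}\ge0$, and let $I$ be the set of $1\le j<n$ with $j<L$ or $j>n-L$. Summation by parts gives $w^T\lambda=\sum_jd_j\Lambda_j$, with all terms nonnegative. For $j\notin I$, averaging leaves $\Lambda_j$ unchanged and does not decrease $d_j$. Therefore, for $w\in\mathcal W$,

$$\sum_{j\notin I}d_j\Lambda_j\le\hat w^T\hat\lambda\le R|\hat\lambda|. \tag{19}$$

By (2) we also have

$$\sum_{j\in I}d_j\min(j,n-j)\le2L(\hat w_1-\hat w_n)\le4\sqrt L\,R. \tag{20}$$

Consider the norm $\max_{w\in\mathcal W}\sum_{j\in I}d_j|t_j|$ on $\mathbb R^I$. A $\frac12$-net of its dual ball gives a maximum $\mathcal N(t)$ of at most $5^{2L}$ linear forms that lies between this norm and twice this norm. For $j>n-L$, set $b_j(A)=b_{n-j}(-A)$, noting that $\Lambda_j(A)=\Lambda_{n-j}(-A)$. Define

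$$b(A)=\frac{2C_4R}{\sqrt L}\,\nu(A)+\inf\{\mathcal N(t):\ t_j\ge b_j(A),\ j\in I\}.$$

This function is small. By (3), (19) and the lower bounds in the proof of Lemma 7, $b\ge f$. By Lemma 7, (20) and (18),

$$b(A)\le C\big(f(A)+R|\hat\lambda|\big)\le Cg(A).$$

This completes the proof of Theorem 1. ∎

## 6 Conclusion

For every spectral gauge, the accuracy available from $N$ convex constraints of bounded order, $n^C\le N\le e^{n/2}$, is determined up to constants by two programs in the eigenvalues alone. One maximizes and minimizes the gauge with two traces fixed and with $\lfloor\log N\rfloor$ eigenvalues tied at each end. These are programs of the kind studied in [18], and Examples 1 and 2 solve them in the main cases.

The result concerns programs in which the matrix enters through affine maps. It does not restrict bounds computed directly from higher traces. Nonconvex functions, such as an interior eigenvalue, are covered only through their convex majorants. We have not optimized the constants, and we do not know the sharp dependence on the order $k$ when $k$ grows with $n$.
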